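# Channel collapse and filter quantization in training deep linear convolutional networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit bias of gradient flow on deep, multi-channel linear convolutional networks with small filters. With full-length filters, such networks are known to select a few frequencies that suit the data. Small filters behave differently. For almost every sufficiently underdetermined dataset, at every depth and width, regression from vanishing random initialization converges to a network that uses one channel and repeats one filter in all layers. The same holds at every initial scale in classification with one data point. When the depth is large compared with a condition number of the data, the filter is *quantized*: it approaches a finite list of sinusoids determined by the filter size alone. For one-dimensional filters of size $K$, the list has exactly $K$ members up to scaling. For $K=3$ they are $(1,1,1)$, $(1,0,-1)$ and $(1,-1,1)$. We also prove quantization for classification with many data points, and deduce that a deep network can perform at chance level on a task that a linear classifier solves. None of our results assumes convergence of the loss, the parameters or the residuals.

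## 1 Introduction

When many predictors fit a training set, the architecture influences which one gradient descent returns. Linear networks isolate this effect, because very different architectures express the same functions. The standard example is due to Gunasekar et al. (2018): fully-connected networks prefer a small $\ell_2$ norm, while convolutional networks prefer sparsity in the frequency domain. Yun, Krishnan and Mobahi (2021) placed both in one framework, in which the parameters converge to singular vectors of a tensor built from the architecture and the data.

Two gaps separate this theory from the convolutional networks in use. First, the sparsity result needs filters as large as the input, so that the Fourier transform decouples the frequencies. Practical networks are deep, have many channels, and use filters of size about three. For small filters, Yun et al. could identify the limit only with two layers and one data point. Second, a tensor of high order has many singular vectors, and without an orthogonal decomposition the framework does not say which of them training selects.

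We address both gaps. Gradient flow selects singular vectors that satisfy a second-order condition, and for convolutional networks this condition is very restrictive. At large depth, it forces the network to work at one of a few *resonant* frequencies that are fixed before any data are seen.

### 1.1 Summary of our contributions

- For every linear tensor network, gradient flow from almost every initial direction leaves the origin along a *stable* tuple of singular vectors. With one classification example, this tuple is the limit direction at every initial scale (Theorem 1).
- For convolutional networks of any depth, width and spatial dimension, and almost all data, every stable tuple has **one channel and one filter**. The filter is even or odd (Theorem 2).
- At large depth, this filter is close to one of **finitely many data-independent sinusoids**. In one dimension we find the exact list (Theorem 3).
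- For classification with many data points, we prove convergence to zero loss and show that the network stays at its resonance for all later time (Theorem 4). This can destroy generalization (Corollary 2).
- For underdetermined regression, the limit point at vanishing initialization exists and has one channel and one filter at every depth. The filter is again quantized at large depth (Theorem 5).

## 2 Problem settings and related works

Signals are functions on $\mathbb Z_d^q$, where $q$ is the spatial dimension, and $*$ is circular convolution. We write $\hat x(\omega)=\sum_s x(s)e^{-i\omega\cdot s}$. For signals, $\omega$ lies on the *grid* $(2\pi/d)\mathbb Z_d^q$; for filters it may be any real vector. Unmarked norms are Euclidean or Frobenius. The letters $c,C$ denote positive constants that depend only on the filter size $K\ge2$ and may change between occurrences.

A filter is a function on $\{0,\dots,K-1\}^q$. Let $s_0$ be the center of this box. A filter is *even* or *odd* if $w(2s_0-s)=\pm w(s)$. The even and odd *sinusoids* are
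$$e^+_\omega(s)=\cos(\omega\cdot(s-s_0)),\qquad e^-_\omega(s)=\sin(\omega\cdot(s-s_0)).$$
Every real filter satisfies $|\hat w(\omega)|^2=\langle w,e^+_\omega\rangle^2+\langle w,e^-_\omega\rangle^2$.

### 2.1 Problem settings

The network has depth $L\ge2$, with $m=L-1$ convolutional layers followed by a dense layer. The channel numbers are $k_0=1$ and arbitrary $k_1,\dots,k_m\ge1$. The parameters $\Theta=(W_1,\dots,W_m,v)$ consist of filters with values $W_l(s)\in\mathbb R^{k_l\times k_{l-1}}$ and a signal with values $v(s)\in\mathbb R^{k_m}$. The output is
$$f(x;\Theta)=\langle v,h*x\rangle=\langle\beta(\Theta),x\rangle,\qquad h=W_m*\cdots*W_1. \tag{1}$$
The receptive field has side $R=m(K-1)+1$. By *small filters* we mean $d\ge 2R-1$, which we assume throughout.

The data matrix $X$ has rows $x_1,\dots,x_n$, the label vector is $y$, and $u=X^Ty$. For classification, $y_i=\pm1$ and $\mathcal L=\sum_i e^{-y_if(x_i;\Theta)}$. For regression, $\mathcal L=\frac12\|X\beta-y\|^2$. We run $\dot\Theta=-\nabla\mathcal L(\Theta)$ from $\Theta(0)=\alpha\bar\Theta$, with initial scale $\alpha>0$ and initial direction $\bar\Theta$. We write $\mathcal L(0)$ for the loss at $\Theta=0$.

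Let $A_+$ and $A_-$ be the maximum and minimum of $\|h'*X^T\gamma\|$ over unit vectors $\gamma\in\mathbb R^n$ and real unit-norm $h'$ supported on $\{0,\dots,R-1\}^q$. The *condition number* of the data is $\kappa=A_+/A_-$. Summing over channels gives the first two bounds below, and taking $h'$ to be a unit impulse gives the third:
$$\|h*X^T\gamma\|\ge A_-\|h\|\|\gamma\|,\qquad \|X\beta\|\le A_+\|v\|\|h\|,\qquad \|X\beta\|\le A_+\|\beta\|. \tag{2}$$
We write $\kappa_u$ for the condition number of the one-point dataset $u$, so $\kappa_u\le\kappa$. If $n\le(d-R+1)^q$, then $\kappa<\infty$ for almost every $X$ (Appendix E.1). For Gaussian noise in high dimension, $\kappa$ is close to one (Appendix A.2).

### 2.2 Related works

**Linear convolutional networks.** Gunasekar et al. (2018), Lawrence et al. (2022) and Pinson et al. (2023) analyze full-length filters. Yun et al. (2021) also treat small filters for $L=2$ and $n=1$, and find a low-pass or high-pass filter when $K=2$. Jagadeesan et al. (2022) and Dai et al. (2021) study the smallest weight norm that represents a predictor. For two layers and one input channel, Jagadeesan et al. show that this cost does not depend on the width. Such results describe global optima, which gradient flow on deep networks can miss by an exponential factor (Remark 2).

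For networks without a dense layer, Kohn et al. (2022) find a bias of critical points toward repeated factors, and Diederen et al. (2026) prove convergence to critical points. We know of no earlier characterization of the filters learned by (1) for $L>2$. Empirically, Babaiee et al. (2024) observe that trained depthwise filters cluster into a few shapes.

**Small initialization and alignment.** Ji and Telgarsky (2019) prove rank-one alignment for fully-connected networks, and Zhou et al. (2023) study early condensation in two-layer convolutional networks. Kumar and Haupt (2025a) show that a homogeneous network either aligns with a critical direction or shrinks toward the origin. Li et al. (2021) and Kumar and Haupt (2025b) construct a limiting escape trajectory under a strict second-order condition. Theorem 1.2 follows their idea. It needs a version without strictness, because rotating the channels leaves (1) unchanged. Finally, the equality of the filters in Theorem 2 is a local analogue of Banach's (1938) theorem that a symmetric multilinear form attains its norm on the diagonal.

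## 3 Tensor formulation and stable singular vectors

A *linear tensor network* (Yun et al., 2021) is a model $f(x;\Theta)=\mathsf M(x)\circ(v_1,\dots,v_L)$ that is linear in $x$ and in each of its $L$ parameter blocks. Network (1) is an example. Write
$$\Theta=\rho z,\qquad \rho=\|\Theta\|/\sqrt L,$$
so that the *direction* $z$ lies on the sphere $\mathbb S$ of radius $\sqrt L$. Put $F(\Theta)=f(u;\Theta)$.

Suppose $\Theta^*$ is a critical point of $F$ on $\mathbb S$ with value $\sigma>0$. By Euler's identity in each block, all blocks have unit norm and $\nabla F(\Theta^*)=\sigma\Theta^*$. Thus the blocks are singular vectors of $\mathsf M(u)$ in the sense of Lim (2005). We call $\Theta^*$ a *stable tuple* if also
$$\nabla^2F(\Theta^*)[\xi,\xi]\le\sigma\|\xi\|^2\quad\text{for all }\xi\perp\Theta^*.$$
This says that the Hessian of $F$ on $\mathbb S$ is negative semidefinite.

**Theorem 1.** *Consider any linear tensor network with $\mathsf M(u)\ne0$. For almost every $\bar\Theta$ there is a stable tuple $\Theta^*$ with the following properties.*

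1. *In classification with $n=1$, for every $\alpha>0$, the loss tends to zero and the direction tends to $\Theta^*$.*
2. *For either loss and any $n$, exactly one orbit of gradient flow leaves the origin with direction $\Theta^*+O(\rho)$. For every sufficiently small $\rho$, the first point of size $\rho$ on the trajectory from $\alpha\bar\Theta$ converges, as $\alpha\to0$, to the corresponding point of this orbit. The orbit lies in every flow-invariant linear subspace that contains $\Theta^*$.*

We call this orbit the *escape orbit*. The proof is in Appendix B.

**Remark 1 (Nonlinear activations).** Part 2 uses only that $\mathcal L-\mathcal L(0)+F$ is smooth and vanishes to order $L+1$ at the origin. This remains true if $\tanh$ is applied after each convolution. Theorems 2 and 3 below therefore also describe the direction in which such a nonlinear network leaves the origin.

## 4 Implicit bias of gradient flow in separable classification

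We first describe the stable tuples of (1). By Theorem 1, this characterizes the limit directions for one data point. We then turn to many data points.

### 4.1 Stable tuples have one channel and one filter

We call $\Theta$ *tied* if there are a scalar filter $w$, a scalar signal $v_0$, and unit vectors $b_l\in\mathbb R^{k_l}$ with $b_0=1$, such that
$$W_l(s)=w(s)\,b_lb_{l-1}^T\quad(1\le l\le m),\qquad v(s)=v_0(s)\,b_m. \tag{3}$$
We write $w^{*m}$ for the $m$-fold convolution of $w$ with itself.

**Theorem 2.** *For almost every $u$, every stable tuple of network (1) is tied, with*
$$v_0=\sigma^{-1}w^{*m}*u,\qquad \hat\beta=\sigma^{-1}|\hat w|^{2m}\hat u.$$
*The filter $w$ is even or odd, and belongs to a finite set that does not depend on the channel numbers. Moreover, some nonzero sinusoid $e_\omega$ of the same parity satisfies*
$$\tan^2\angle(w,e_\omega)\le\frac{K^q}{4L-6}.$$

The last bound contains no data-dependent quantity. The proof, in Appendix C, rests on the following observation. Redistributing weight between channels is a null direction of the Hessian. For generic data, a null direction cannot change the predictor to first order. This gives a polynomial identity that only a single channel can satisfy.

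### 4.2 Depth quantizes the filter

Not every sinusoid can occur. Let $D(\omega)=\sin(K\omega)/\sin\omega$. Then
$$\|e^\pm_\omega\|^2=\tfrac12\Big(K^q\pm\prod\nolimits_{i=1}^qD([\omega]_i)\Big). \tag{4}$$
For $q=1$, the function $D$ has exactly $K$ critical points $0=\omega_1<\dots<\omega_K=\pi$ in $[0,\pi]$. We call them the *resonant frequencies*. Let $w^{(j)}$ be the longer of the two vectors $e^\pm_{\omega_j}$, normalized to unit length. Its gain at $\omega_j$ is
$$\lambda_j=|\hat w^{(j)}(\omega_j)|^2=\tfrac12\big(K+|D(\omega_j)|\big).$$
Set $\mathcal R=\{\pm w^{(1)},\dots,\pm w^{(K)}\}$.

For $q=2$, let $\mathcal R$ consist of the unit multiples of the nonzero sinusoids at critical points of (4). This set is also finite. For $3\times3$ filters it includes the box blur, the two Prewitt edge detectors and the checkerboard.

**Theorem 3.** *Let $q\in\{1,2\}$, let $u$ and $w$ be as in Theorem 2, and put $\varepsilon_0=\sqrt{\log(\kappa_uL)/L}$. Then*
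$$\operatorname{dist}(w,\mathcal R)\le C\varepsilon_0 .$$
*If $q=1$ and $\varepsilon_0\le c$, every resonance occurs: for each $j$, a set of initial directions of positive measure leads in Theorem 1 to a filter within $C\varepsilon_0$ of $\pm w^{(j)}$.*

The proof is in Appendix D. The data and the initialization decide which resonance is reached. Their influence on the shape of the filter vanishes once $L\gg\log\kappa_u$.

**Remark 2 (Distance from the maximum margin).** Take $q=1$, $K=3$, $n=1$ and $\varepsilon_0\le c$. The resonant frequencies are $0,\pi/2,\pi$, with gains $3,2,3$. With positive probability, gradient flow ends near $(1,0,-1)/\sqrt2$. There, inequality (10) in Appendix D bounds the normalized margin $F(z)$ by $A_+2^{m/2}$. The filter $(1,1,1)/\sqrt3$ achieves at least $A_-3^{m/2}/\sqrt R$.

### 4.3 Limit directions with many data points

With $n>1$, the residuals change during training and could pull the filters away from the resonance. We show that at large depth they do not. For $q=1$, define
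$$\Delta_j(\Theta)=1-\frac1m\sum_{l=1}^m\frac{\|\sum_sw^{(j)}(s)W_l(s)\|^2}{\|W_l\|^2}.$$
This is the fraction of a layer's squared norm that is orthogonal to the shape $w^{(j)}$, averaged over layers. Let $P_{j,\eta}$ be the projection onto the frequencies $\omega\in[-\pi,\pi]$ with $\big||\omega|-\omega_j\big|\ge\eta$. For any $q$, put
$$\varepsilon=\frac{\kappa\log(n\kappa L)}{\sqrt L}.$$

**Theorem 4.** *Let $q=1$ and fix any labels $y\in\{\pm1\}^n$. For almost every $X$ with $\varepsilon\le c$ and almost every $\bar\Theta$, there is $j\in\{1,\dots,K\}$ such that the following holds for all sufficiently small $\alpha$. The loss tends to zero, and at all sufficiently late times,*
$$\Delta_j(\Theta)\le C\varepsilon,\qquad \|P_{j,\eta}\beta\|\le e^{-L(c\eta^2-C\varepsilon)}\|\beta\|\quad\text{for all }\eta>0. \tag{5}$$

The proof is in Appendix E.

**Remark 3 (Consequences for generalization).** By (5), the network fits the labels using a narrow band of frequencies, even if that band contains only noise. Corollary 2 in Appendix A gives a task on which its test error tends to $1/2$, while that of the $\ell_2$ max-margin classifier tends to zero.

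## 5 Implicit bias of gradient flow in underdetermined regression

In regression the parameters stay bounded, and the tied form survives exactly to the end of training. No condition on the depth is needed for this.

**Theorem 5.** *Let $n\le(d-R+1)^q$. For almost every $(X,y)$ and almost every $\bar\Theta$, the following hold.*

1. *(Convergence.) For all sufficiently small $\alpha$, gradient flow converges to a point $\Theta^\infty_\alpha$ with zero loss.*
2. *(Collapse.) The limit $\Theta^\infty=\lim_{\alpha\to0}\Theta_\alpha^\infty$ exists and is tied. Its filter $w^\infty$ and its predictor belong to finite sets that depend neither on $\bar\Theta$ nor on the channel numbers.*
3. *(Quantization.) If $q\le2$, then $\operatorname{dist}(w^\infty/\|w^\infty\|,\mathcal R)\le C\varepsilon$. If $q=1$ and $\varepsilon\le c$, then $\Theta^\infty$ satisfies (5) for some $j$.*

The proof is in Appendix E. Part 2 shows that, up to rotations of the channels, the trained convolutional layers are described by $K^q$ numbers, however wide and deep the network is.

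## 6 Conclusion

Small filters change the implicit bias of deep linear convolutional networks qualitatively. Training collapses the channels and ties the layers, and large depth restricts the filter to a finite list set by the architecture.

Our analysis covers one input channel, stride one and circular padding. For $n>1$ it needs small initialization, and quantization at the end of training needs depth larger than $\kappa^2$ up to logarithmic factors. In two dimensions we have not determined which members of $\mathcal R$ occur, or proved the analogue of Theorem 4. Whether ReLU networks have similar resonances remains open.

## A Corollaries on specific settings

### A.1 Corollary of Theorem 2

**Corollary 1.** *Let $q=1$ and $K=2$, with any depth and widths. In classification with one data point $(x,y)$, for almost every $x$ and almost every initialization, $\hat\beta$ converges in direction to $(1+\cos\omega)^{L-1}y\hat x(\omega)$ or to $(1-\cos\omega)^{L-1}y\hat x(\omega)$.*

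*Proof.* The only even or odd unit filters are $\pm(1,\pm1)/\sqrt2$. Apply Theorems 1 and 2. ∎

For $L=2$ these are the two predictors found by Yun et al. (2021).

### A.2 Corollary of Theorem 4

Let $q=1$, and fix $K$ and a non-resonant frequency $\omega_*\in(0,\pi)$. Take $1\le n\le L$ and $d=nL^5$. Let $x_*$ be a real sinusoidal signal at a grid frequency nearest to $\omega_*$, with $\|x_*\|^2=L^3$. Draw examples independently as $x=yx_*+\xi$, with $y$ uniform on $\{\pm1\}$ and independent noise $\xi\sim N(0,I_d)$. Draw $\bar\Theta$ from any density.

**Corollary 2.** *With probability tending to one as $L\to\infty$, the following hold. For all sufficiently small $\alpha$, gradient flow on (1) drives the training loss to zero, and its test error at all late times is $\frac12+o(1)$. The $\ell_2$ max-margin classifier has test error $o(1)$.*

*Proof.* Consider the Gram matrix of the $nR$ vectors $\xi_i(\cdot-s)/\sqrt d$ with $0\le s<R$. Each entry of its difference from the identity has second moment at most $2/d$. The expected squared Frobenius norm of the difference is therefore at most $2n^2R^2/d=O(L^{-2})$. For unit $h'$ and $\gamma$, the signal contributes at most $\sqrt{nR}\,\|x_*\|=o(\sqrt d)$ to $\|h'*X^T\gamma\|$. Hence $A_\pm=(1+o(1))\sqrt d$ in probability, and $\varepsilon\to0$.

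The test error of $\beta$ is $\Pr[N(0,1)>\langle\beta,x_*\rangle/\|\beta\|]$. Let $\eta$ be half the distance from $\omega_*$ to the resonant frequencies. By (5),
$$|\langle\beta,x_*\rangle|/\|\beta\|\le L^{3/2}e^{-L(c\eta^2-C\varepsilon)}\to0.$$

The $\ell_2$ max-margin direction is that of the shortest vector $\beta'$ in the convex hull of the $y_ix_i$. With probability tending to one, $\|\beta'\|\le\|u\|/n\le A_+/\sqrt n\le2L^{5/2}$ and $\langle\beta',x_*\rangle\ge\min_i\langle y_ix_i,x_*\rangle\ge L^3/2$. So $\langle\beta',x_*\rangle/\|\beta'\|\to\infty$. ∎

## B Proof of Theorem 1

Constants in this appendix may depend on the network, the data and $\bar\Theta$.

### B.1 The flow on the sphere

Let $\varphi_\tau$ be the gradient ascent flow of $F$ on $\mathbb S$, and let $N$ be the number of parameters. Since $F$ is multilinear, it is harmonic and homogeneous of degree $L$. Its Laplacian on $\mathbb S$ is therefore $-(L+N-2)F$.

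The set $\mathcal A=\{z:F(\varphi_\tau z)\le0\text{ for all }\tau\ge0\}$ is closed and forward invariant. Liouville's formula gives
$$\operatorname{vol}\mathcal A\ge\operatorname{vol}\varphi_1(\mathcal A)=\int_{\mathcal A}\exp\Big(-(L+N-2)\int_0^1F(\varphi_\tau z)\,d\tau\Big)dz.$$
The integrand is at least one, and it exceeds one wherever $F(z)<0$. The zero set of $F$ is null, so $\mathcal A$ is null.

We now use two published facts. Every gradient trajectory of an analytic function on a compact analytic Riemannian manifold converges (Łojasiewicz, 1984). For a $C^1$ diffeomorphism, the points whose iterates converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set (Lee et al., 2019). Apply the second fact to $\varphi_1$. It follows that, for almost every $\bar\Theta$, the trajectory $\bar z(\tau)$ of its direction converges to a stable tuple $\Theta^*$.

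### B.2 One data point

Here $\dot\Theta=e^{-F}\nabla F$. In the time $d\tau=e^{-F}\rho^{L-2}dt$, the direction is $\bar z(\tau)$ and $d\log\rho/d\tau=F(\bar z(\tau))\to\sigma>0$. Gradient flow of a nonnegative smooth function exists for all $t\ge0$. Also $\tau\to\infty$, because $d\tau/dt$ is bounded below on bounded intervals of $\tau$. Thus $\rho\to\infty$, the direction tends to $\Theta^*$, and $\mathcal L=\exp(-\rho^LF(z))\to0$.

### B.3 The escape orbit

For both losses, $\mathcal L-\mathcal L(0)+F$ vanishes to order at least $L+1$ at the origin. In the time $d\tau=\rho^{L-2}dt$,
$$dz/d\tau=\nabla_{\mathbb S}F(z)+O(\rho),\qquad d\log\rho/d\tau=F(z)+O(\rho).$$
The first derivatives of the error terms in $z$ are also $O(\rho)$.

By stability, there is a convex geodesic ball $\mathcal B$ around $\Theta^*$ on which $F\ge\sigma/2$ and $\operatorname{Hess}\log F\preceq\frac14I$. For $z\in\mathcal B$ and $\rho$ below a small $\rho_0$, we can use $\log\rho$ as time. Denoting this derivative by a prime,
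$$z'=\nabla_{\mathbb S}\log F(z)+O(\rho). \tag{6}$$

Choose $\tau_0$ after which $\bar z$ stays in the concentric ball of half the radius. On $[0,\tau_0]$, the trajectory from $\alpha\bar\Theta$ has size comparable to $\alpha$, and its direction $z_\alpha$ is within $O(\alpha)$ of $\bar z$. Let $\rho_\alpha$ be its size at $\tau_0$. Let $\bar z_\alpha$ solve (6) without the error term, with $\bar z_\alpha(\rho_\alpha)=\bar z(\tau_0)$. This solution is a reparametrization of $\bar z$.

By the first variation formula, $\delta=\operatorname{dist}(z_\alpha,\bar z_\alpha)$ satisfies $\delta'\le\delta/4+O(\rho)$ while $z_\alpha\in\mathcal B$. Since $\delta(\rho_\alpha)=O(\rho_\alpha)$, integration gives $\delta=O(\rho)$ uniformly in $\alpha$. After shrinking $\rho_0$, the trajectory therefore stays in $\mathcal B$ until it reaches size $\rho_0$.

For fixed $\rho$, we have $\bar z_\alpha(\rho)\to\Theta^*$ as $\alpha\to0$. By Arzelà–Ascoli, every sequence $\alpha\to0$ has a subsequence along which $z_\alpha$ converges to a solution of (6) on $(0,\rho_0]$ of the form $\Theta^*+O(\rho)$.

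The distance between two solutions of this form satisfies $\delta'\le\delta/2$ for small $\rho$. So $\delta\rho^{-1/2}$ is nonincreasing, and it tends to zero as $\rho\to0$. Hence $\delta=0$. This proves uniqueness, and therefore convergence as $\alpha\to0$.

The argument also applies to the initial direction $\Theta^*$ itself. Those trajectories stay in every invariant subspace containing $\Theta^*$, and so does their limit. ∎

## C Proof of Theorem 2

Since $d\ge2R-1$, a trigonometric polynomial of degree at most $R-1$ in each variable that vanishes on the grid is identically zero. We call this *grid uniqueness*.

### C.1 Null directions do not change the predictor

**Lemma 1.** *Fix a linear tensor network. For almost every $u$, at every critical point $\Theta$ of $F$ on $\mathbb S$, every $\xi$ in the kernel of the spherical Hessian satisfies $\partial\beta(\Theta)[\xi]=0$.*

*Proof.* The set of pairs $(u,\Theta)$ with $\Theta$ critical is semialgebraic, and hence a finite union of connected smooth manifolds (Bochnak et al., 1998). By Sard's theorem, almost every $u$ is a regular value of the projection to $u$ from each of them. For such $u$, every vector $u'$ lifts to a tangent vector $(u',\Theta')$. Differentiating the critical point equation gives
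$$\operatorname{Hess}F[\Theta',\xi]+\langle u',\partial\beta(\Theta)[\xi]\rangle=0.$$
The first term is zero and $u'$ is arbitrary. ∎

Fix $u$ for which Lemma 1 holds both for (1) and for its single-channel version, and for which $\hat u$ has no zero on the grid. Let $\Theta$ be a stable tuple. Its spherical Hessian is semidefinite, so every vector on which the Hessian's quadratic form vanishes lies in the kernel. The singular vector equation for the last layer gives
$$\sigma v=h*u,\qquad \hat\beta=\hat h^H\hat v=\sigma^{-1}\|\hat h\|^2\hat u. \tag{7}$$

### C.2 Collapse to one channel

Fix $1\le l\le m$, and interpret $W_{m+1}(s)$ as $v(s)^T$. For a $k_l\times k_l$ matrix $S$, let $\Theta_S$ be $\Theta$ with $W_l$ replaced by $SW_l$. Replacing $W_{l+1}$ by $W_{l+1}S$ gives the same predictor. Evaluating $F(\Theta_S)$ in both ways with the singular vector equations yields
$$F(\Theta_S)=\sigma\operatorname{tr}(S\Pi),\qquad \Pi=\sum_sW_l(s)W_l(s)^T=\sum_sW_{l+1}(s)^TW_{l+1}(s).$$
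In particular, $\Pi\succeq0$ and $\operatorname{tr}\Pi=1$.

Let $S$ be symmetric with $\operatorname{tr}(S\Pi)=0$. Let $\xi$ have the blocks $SW_l$ and $W_{l+1}S$ in layers $l$ and $l+1$, and zeros elsewhere. Then $\xi\perp\Theta$, and
$$\nabla^2F[\xi,\xi]=2F(\Theta_{S^2})=2\sigma\operatorname{tr}(S^2\Pi)=\sigma\|\xi\|^2.$$
Lemma 1 gives $2\beta(\Theta_S)=\partial\beta(\Theta)[\xi]=0$. By subtracting a multiple of the identity, we obtain
$$\beta(\Theta_S)=\operatorname{tr}(S\Pi)\,\beta(\Theta)\quad\text{for every symmetric }S. \tag{8}$$

Write $W[\zeta]=\sum_sW(s)\zeta^s$, and define the real Laurent polynomials
$$\phi=W_l[\zeta]\cdots W_1[\zeta],\qquad \psi^T=h[\zeta^{-1}]^TW_m[\zeta]\cdots W_{l+1}[\zeta].$$
Here $\psi^T\phi=h[\zeta^{-1}]^Th[\zeta]$ is not identically zero. At $\zeta=e^{-i\omega}$ with $\omega$ on the grid, (7) shows that the conjugate of the Fourier transform of $\beta(\Theta_S)$ is $\sigma^{-1}\overline{\hat u}\,\psi^TS\phi$. By (8) and grid uniqueness,
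$$\psi^TS\phi=\operatorname{tr}(S\Pi)\,\psi^T\phi$$
is an identity of Laurent polynomials.

Evaluate it at a *real* point $\zeta$ where $\psi^T\phi\ne0$. There $\phi$ is a nonzero real vector. Taking $S=\gamma\gamma^T$ with $\gamma\perp\phi$ gives $\gamma^T\Pi\gamma=0$. Hence $\Pi=b_lb_l^T$ for a unit vector $b_l$.

This holds for every $l$. The two formulas for $\Pi$ then give $W_l=w_lb_lb_{l-1}^T$ and $v=v_0b_m$, with scalar unit filters $w_l$. By restriction, $(w_1,\dots,w_m,v_0)$ is a stable tuple of the single-channel network, in which we now work.

### C.3 All layers have the same even or odd filter

Let $\mu$ give mass $d^{-q}|\hat u(\omega)|^2$ to each grid frequency, and put $p_l=|\hat w_l|^2$. Any smooth variation of the unit filters extends to a curve in $\mathbb S$ by setting $v_0=h*u/\|h*u\|$. Along this curve,
$$F^2=\int p_1\cdots p_m\,d\mu,\qquad \hat\beta=F^{-1}p_1\cdots p_m\,\hat u .$$
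At the stable tuple, $F^2$ has zero first derivative and nonpositive second derivative. Varying only $w_l$ shows that it is a top eigenvector of the quadratic form
$$Q_l(\delta)=\int|\hat\delta|^2\prod_{k\ne l}p_k\,d\mu,$$
with eigenvalue $\sigma^2$. Adding the inequalities $Q_l(w_k)\le Q_l(w_l)$ and $Q_k(w_l)\le Q_k(w_k)$ gives
$$\int(p_k-p_l)^2\prod_{i\ne k,l}p_i\,d\mu\le0.$$
Grid uniqueness implies $p_k=p_l$ identically.

For an even or odd filter $w$, define its *amplitude* $a(\omega)=\langle w,e_\omega\rangle$, where $e_\omega$ is the sinusoid of the same parity. The amplitude is real analytic, has the same parity as $w$, determines $w$, and satisfies $a^2=|\hat w|^2$. Consequently, two nonzero filters that are each even or odd and have the same $|\hat w|^2$ are equal up to sign.

Suppose $w_l=\cos t_0\,w^++\sin t_0\,w^-$, with unit even and odd filters $w^\pm$ and $0<t_0<\pi/2$. The form $Q_l$ is invariant under reflection of the filter, so both $w^\pm$ are top eigenvectors. Thus $F$ is constant along $\cos t\,w^++\sin t\,w^-$, and the velocity of the corresponding curve in $\mathbb S$ lies in the kernel of the Hessian. Along this curve, $p_l=\cos^2t\,|\hat w^+|^2+\sin^2t\,|\hat w^-|^2$. Lemma 1 gives
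$$\big(|\hat w^+|^2-|\hat w^-|^2\big)\prod_{k\ne l}p_k=0$$
on the grid, and hence identically. Then $w^+=\pm w^-$, which is impossible.

So every $w_l$ is even or odd, and $w_l=\pm w$ for a common filter $w$. Absorbing the signs into the $b_l$ gives (3). The formulas for $v_0$ and $\hat\beta$ follow from (7).

For finiteness, note that the critical set of the single-channel network is a finite union of connected smooth manifolds. Their tangent vectors lie in the kernel of the Hessian, so $\beta$ is constant on each of them by Lemma 1. Finally, $\beta$ determines $\sigma=\langle\beta,u\rangle$, then $|\hat w|^2$ by grid uniqueness, and then $w$ up to sign.

### C.4 The filter is close to a sinusoid

Let $\delta\perp w$ be a unit filter of the same parity. Vary all layers together as $\cos t\,w+\sin t\,\delta$. The second-derivative condition reads
$$(2m-1)\int a^{2m-2}\langle\delta,e_\omega\rangle^2d\mu\le\int a^{2m}d\mu=\sigma^2.$$
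Sum over an orthonormal basis of such $\delta$, which has at most $K^q/2$ elements. The terms $\langle\delta,e_\omega\rangle^2$ add up to $\|e_\omega\|^2-a^2$. For the probability measure $\nu=\sigma^{-2}a^{2m}\mu$, we get
$$\mathbb E_\nu\tan^2\angle(w,e_\omega)\le\frac{K^q}{4L-6}. \tag{9}$$
Some $\omega$ attains at most this mean. ∎

## D Proof of Theorem 3

### D.1 The critical points of $D$

The function $D$ is an even trigonometric polynomial of degree $K-1$ with $2(K-1)$ simple zeros on the circle. Call the arcs between consecutive zeros *lobes*. Each has length at least $\pi/K$, and the sign of $D$ alternates between them. By Rolle's theorem and a degree count, $D'$ has exactly one zero in each lobe, and this zero is simple. This gives the $K$ resonant frequencies in $[0,\pi]$. Each is a nondegenerate local maximum of $|D|$.

For $q=2$, at a critical point of (4), either both coordinates are zeros of $D'$ or both are zeros of $D$. The Hessian is diagonal in the first case and antidiagonal in the second, and it is invertible in both. By compactness, for $q\le2$ there are finitely many critical points modulo $2\pi$, and every $\omega$ lies within $C\big\|\nabla_\omega\|e_\omega\|^2\big\|$ of one.

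### D.2 Quantization

We may assume that $\varepsilon_0$ is small, since otherwise the bound holds by enlarging $C$. Put $\Lambda=\max_\omega a(\omega)^2$, so that $1\le\Lambda\le K^q$. By Cauchy–Schwarz, $\|w^{*m}\|^2\ge\Lambda^m/R^q$. Hence
$$\sigma^2\ge\|u\|^2\Lambda^m/(\kappa_u^2R^q).$$
The total mass of $\mu$ is $\|u\|^2$, so $\nu\{a^2<e^{-\theta}\Lambda\}\le\kappa_u^2R^qe^{-m\theta}$ for every $\theta>0$.

Fix a large $T$ depending only on $K$, and take $\theta=\log(T\kappa_u^2R^q)/m\le C\varepsilon_0^2$. Combine the last bound with (9) and Markov's inequality. On a set $\mathcal G$ with $\nu(\mathcal G)\ge1-2/T$, we obtain
$$\sqrt\Lambda-|a(\omega)|\le C\varepsilon_0^2,\qquad \|e_\omega-a(\omega)w\|\le C\varepsilon_0.$$

The functions $\sqrt\Lambda\pm a$ are nonnegative and have bounded second derivatives. Therefore $\|\nabla a\|^2\le C(\sqrt\Lambda-|a|)$. On $\mathcal G$,
$$\tfrac12\nabla_\omega\|e_\omega\|^2=\langle e_\omega,\nabla_\omega e_\omega\rangle=a\nabla a+O(\varepsilon_0)=O(\varepsilon_0).$$
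Each $\omega\in\mathcal G$ is thus within $C\varepsilon_0$ of a critical point $\omega'$. Since $\|e_\omega\|\ge|a(\omega)|\ge1-C\varepsilon_0^2$, we have $\|e_{\omega'}\|\ge1/2$. So $w$ is within $C\varepsilon_0$ of $\pm e_{\omega'}/\|e_{\omega'}\|$. This settles $q=2$.

For $q=1$, it remains to show that $e_{\omega'}$ is the longer of the two sinusoids. First, nonzero sinusoids of one parity at distinct resonant frequencies are not parallel. For $K\le3$ this is seen by inspection. For $K\ge4$, the recurrence $e(s+1)+e(s-1)=2\cos\omega\,e(s)$ forces a nonzero sinusoid to have a nonzero interior entry, and so determines $\cos\omega$. For small $\varepsilon_0$, all of $\mathcal G$ therefore lies within $C\varepsilon_0$ of $\pm\omega_j$, for a single $j$.

Suppose that the sinusoid of the opposite parity at $\omega_j$ is longer, and let $\delta$ be its normalization. The inequality $Q_1(\delta)\le\sigma^2$ gives
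$$1\ge\mathbb E_\nu\frac{|\hat\delta|^2}{a^2}\ge\Big(1-\frac2T\Big)\Big(\frac{K+|D(\omega_j)|}{K-|D(\omega_j)|}-C\varepsilon_0\Big).$$
Since $D(\omega_j)\ne0$, this fails when $T$ is large and then $\varepsilon_0$ is small. This proves the first claim of the theorem.

### D.3 Every resonance traps the flow

Let $q=1$, and define
$$E_j(\Theta)=\frac{\|X\beta\|}{A_+\rho^L\lambda_j^{m/2}}.$$

**Lemma 2.** *There is $c_0>0$, depending only on $K$, such that $\Delta_j\le c_0$ and $E_j\ge e^{-L\theta}$ imply*
$$\Delta_j\le\theta/c_0,\qquad \|P_{j,\eta}\beta\|\le e^{-L(c_0\eta^2-\theta)}\|\beta\|.$$
*In particular, if $\theta<c_0^2$, a continuous path that starts with $\Delta_j\le c_0$ and keeps $E_j\ge e^{-L\theta}$ satisfies these bounds throughout.*

*Proof.* We first show that $\omega_j$ is the unique maximizer of $|\hat w^{(j)}|$ on $[0,\pi]$. Let $\pm$ be the sign of $D(\omega_j)$. For $\omega\in[0,\pi]$, put $t=(\omega-\omega_j)/2$. Then
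$$2\langle e^\pm_{\omega_j},e^\pm_\omega\rangle=D(t)\pm D(t+\omega_j),\qquad |t|\le t+\omega_j\le\pi-|t|.$$
If $|t|\ge\pi/K$, both terms have modulus at most $1/\sin(\pi/K)\le K/2$. If $0<|t|<\pi/K$, then $0<D(t)<K$. In that case $t+\omega_j$ lies in the closure of the lobe of $\omega_j$ or of an adjacent lobe, so $-K\le\pm D(t+\omega_j)\le|D(\omega_j)|$. In both cases, the sum has modulus less than its value $K+|D(\omega_j)|$ at $t=0$.

Next, define the $K\times K$ matrices
$$\Sigma(s,s')=\frac1m\sum_l\frac{\langle W_l(s),W_l(s')\rangle}{\|W_l\|^2},\qquad G_\omega=e^+_\omega e_\omega^{+T}+e^-_\omega e_\omega^{-T}.$$
Then $\Sigma\succeq0$, $\operatorname{tr}\Sigma=1$ and $\Delta_j=1-w^{(j)T}\Sigma w^{(j)}$. We claim that, for small $\Delta_j$ and all $\omega\in[0,\pi]$,
$$\operatorname{tr}(G_\omega\Sigma)\le\lambda_j-c\Delta_j-c(\omega-\omega_j)^2.$$

In a fixed small neighborhood of $\omega_j$, the top eigenvalue of $G_\omega$ is $(K+|D(\omega)|)/2\le\lambda_j-c(\omega-\omega_j)^2$. It has a gap bounded below and a smooth unit eigenvector $w_\omega$. So
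$$\operatorname{tr}(G_\omega\Sigma)\le\lambda_j-c(\omega-\omega_j)^2-c\|(I-w_\omega w_\omega^T)\Sigma^{1/2}\|^2.$$
The last norm differs from $\sqrt{\Delta_j}$ by at most $C|\omega-\omega_j|$, which proves the claim in this neighborhood. Outside it, the claim follows from the unique maximum and compactness, because $\Sigma\to w^{(j)}w^{(j)T}$ as $\Delta_j\to0$.

Now $\|\hat h(\omega)\|\le\prod_l\|\hat W_l(\omega)\|$, and the average of $\|\hat W_l(\omega)\|^2/\|W_l\|^2$ over $l$ is $\operatorname{tr}(G_\omega\Sigma)$. Apply the AM–GM inequality to these ratios and to the squared norms of the $L$ blocks. For a small enough $c_0$ and $\Delta_j\le c_0$, this gives
$$\|v\|\|\hat h(\omega)\|\le\rho^L\lambda_j^{m/2}\exp\big(-c_0L\,[\Delta_j+(|\omega|-\omega_j)^2]\big). \tag{10}$$

By (2) and $\|h\|\le\max_\omega\|\hat h(\omega)\|$, we get $E_j\le e^{-c_0L\Delta_j}$. This is the first bound. For the second, $\hat\beta=\hat h^H\hat v$ and (10) give $\|P_{j,\eta}\beta\|\le\rho^L\lambda_j^{m/2}e^{-c_0L\eta^2}$, while (2) gives $\|\beta\|\ge E_j\rho^L\lambda_j^{m/2}$. The statement about paths follows from continuity of $\Delta_j$. ∎

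To finish Theorem 3, apply Lemma 2 to the one-point dataset $u$. Consider the tied point of $\mathbb S$ with filter $w^{(j)}$ and with $v_0$ the normalization of $(w^{(j)})^{*m}*u$. It has $F>0$, $\Delta_j=0$ and $E_j\ge1/(\kappa_u\sqrt R)$. All nearby directions have $F>0$, $\Delta_j\le c_0$ and $E_j\ge1/(2\kappa_u\sqrt R)$. The flow $\varphi_\tau$ increases $F$, and hence $E_j$. Lemma 2 with $\theta\le C\varepsilon_0^2$ shows that the limit satisfies $1-\langle w,w^{(j)}\rangle^2\le C\varepsilon_0^2$. ∎

## E Proofs of Theorems 4 and 5

For fixed $y\ne0$, the map $X\mapsto X^Ty$ is a linear surjection. So Theorem 2 applies to $u$ for almost every dataset. Let $r_i=y_ie^{-y_if(x_i;\Theta)}$ for classification, and $r=y-X\beta$ for regression. In both cases $-\nabla_v\mathcal L=h*X^Tr$.

### E.1 Convergence of the loss to zero

We first check that $\kappa<\infty$ for almost every $X$ when $n\le(d-R+1)^q$. By induction on $q$, the transform of a nonzero $h'$ is nonzero on at least $(d-R+1)^q$ grid points. So $h'*X^T\gamma=0$ with $\gamma\ne0$ forces some $n\times n$ minor of $[\hat x_i(\omega)]$ to vanish. Each such minor is a nonzero polynomial in $X$.

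Define the progress $g=\log(n/\mathcal L)$ for classification, and $g=\|y\|-\|r\|$ for regression. Then $g>0$ exactly when $\mathcal L<\mathcal L(0)$.

**Lemma 3.** *If $\kappa<\infty$ and $g(t_1)>0$, then for all $t_2\ge t_1$,*
$$\int_{t_1}^{t_2}\frac{\|\dot\Theta\|}{\|v\|}\,dt\le\kappa\log\frac{g(t_2)}{g(t_1)}, \tag{11}$$
*and $\mathcal L\to0$. In regression, $\Theta(t)$ converges, and its limit is a continuous function of the starting point on $\{g>0\}$.*

*Proof.* By (2), $\|v\|\|\nabla_v\mathcal L\|\ge\|r\|\|X\beta\|/\kappa$. In regression with $r\ne0$, we have $\nabla g=-\nabla\mathcal L/\|r\|$ and $g\le\|X\beta\|$. If $r=0$, the flow is stationary. In classification, we have $\nabla g=-\nabla\mathcal L/\mathcal L$ and $\|r\|\ge\mathcal L/\sqrt n$, and Jensen's inequality gives $g\le\|X\beta\|/\sqrt n$. In both cases,
$$\|v\|\|\nabla g\|\ge g/\kappa.$$
Since $\dot g=\|\nabla g\|\|\dot\Theta\|$, inequality (11) follows.

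We have $\|v\|\le\|\Theta(t_1)\|+\int_{t_1}^t\|\dot\Theta\|$. So (11) bounds the length of the trajectory on $[t_1,t_2]$ by
$$\|\Theta(t_1)\|\big((g(t_2)/g(t_1))^\kappa-1\big).$$
If $g$ stays bounded, the trajectory therefore converges to a critical point. There $\|r\|\|X\beta\|=0$, and $X\beta\ne0$ because $g>0$. Thus $r=0$. This settles regression. In classification $r$ never vanishes, so $g\to\infty$.

In regression, the length remaining after any point is at most $\|\Theta\|((\|y\|/g)^\kappa-1)$. This bound is continuous and tends to zero along each trajectory. Together with continuous dependence over finite times, it proves continuity of the limit. ∎

### E.2 Characterizing the limit point at every depth

Let $\Theta^*$ be the stable tuple of Theorem 1. By Theorem 2 it is tied. With its vectors $b_l$ fixed, the tied parameters form a linear subspace $V$.

At a point $(w,v_0)$ of $V$, we have $-\nabla_{W_l}\mathcal L=w'b_lb_{l-1}^T$, where the filter $w'$ is defined by
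$$\langle w',\delta\rangle=\langle v_0,\delta*w^{*(m-1)}*X^Tr\rangle .$$
This filter does not depend on $l$. Also $-\nabla_v\mathcal L=(w^{*m}*X^Tr)\,b_m$. So $V$ is invariant, and the dynamics of $(w,v_0)$ are those of the single-channel network. By Theorem 1, the escape orbit lies in $V$.

Near the origin, this orbit has $\mathcal L=\mathcal L(0)-\rho^L(\sigma+o(1))<\mathcal L(0)$. By Theorem 1 and Lemma 3, the loss tends to zero for all small $\alpha$, for either loss. In regression, $\Theta_\alpha^\infty$ converges to the endpoint of the escape orbit, which lies in $V$. By uniqueness of the orbit, the pair $(w,v_0)$ at this endpoint is determined by the filter of $\Theta^*$. Theorem 2 leaves finitely many choices for that filter. This proves parts 1 and 2 of Theorem 5.

### E.3 The filter moves little at large depth

Let $q\le2$. Let $w^*$ be the filter of $\Theta^*$, and put $\Lambda=\max|\hat w^*|^2\ge1$. As in Appendix D.2,
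$$\sigma\ge A_-\|y\|\Lambda^{m/2}R^{-q/2}. \tag{12}$$
By Euler's identity, the squared norms of all layers change at the same rate. On the escape orbit they are therefore all equal to $\rho^2$. Its direction lies in the manifold $Z$ of points of $V$ with $\|w\|=\|v_0\|=1$. This is a product of two spheres, with metric $m\|dw\|^2+\|dv_0\|^2$.

**Leaving the origin.** Define $\Phi(z)=\|y\|X\beta(z)/\sigma$ and $\chi=\rho^L\sigma/\|y\|^2$, so that $X\beta(\Theta)=\chi\|y\|\Phi(z)$.

If $\|w-w^*\|\le1/m$, then $\max|\hat w|\le\sqrt\Lambda(1+C/m)$. So $w\mapsto w^{*m}$ and its derivatives up to order three have norm at most $Cm^3\Lambda^{m/2}$ there. By (2) and (12), the map $\Phi$ and its derivatives up to order three are bounded by $(n\kappa L)^C$ on the ball of radius $1/m$ around $\Theta^*$ in $Z$.

With a prime again denoting $d/d\log\rho$, the direction satisfies
$$z'=\frac{\nabla_Z\langle r,\Phi\rangle}{\langle r,\Phi\rangle}$$
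while the denominator is positive. Here $r$ is held fixed in the gradient. For $r=y$, the right side is $\nabla_Z\log F$, and the denominator at $\Theta^*$ is $\|y\|$. Moreover $\|r-y\|\le2\|X\beta(\Theta)\|=2\chi\|y\|\|\Phi\|$. This holds always in regression, and whenever $\|X\beta(\Theta)\|\le1$ in classification.

Put $\delta=\operatorname{dist}_Z(z,\Theta^*)$. At $\Theta^*$, the gradient of $\log F$ vanishes and its Hessian is negative semidefinite. The derivative bounds therefore give a number $B=(n\kappa L)^C\ge2$ such that, whenever $\delta,\chi\le1/B$,
$$F(z)\ge\sigma/2,\qquad \langle r,\Phi\rangle\ge\|y\|/2,\qquad 4n\|\Phi\|^2\le B,\qquad \delta'\le\delta/2+B\chi.$$
We know that $\delta=O(\rho)$ near the origin, and $\chi'=L\chi$. Integrating the inequality for $\delta\rho^{-1/2}$ gives $\delta\le B\chi$. So these estimates remain valid until the time $t_1$ at which $\chi=B^{-3}$.

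At $t_1$ we have $\delta\le1$, $\langle y,X\beta\rangle\ge\chi\|y\|^2/2$ and $\|X\beta\|^2\le\chi\|y\|^2/(4n)$. Both losses then satisfy
$$\mathcal L\le\mathcal L(0)-\langle y,X\beta\rangle+\|X\beta\|^2\le(1-B^{-3}/4)\,\mathcal L(0).$$
Hence $g(t_1)\ge B^{-3}/4$ in classification, and $g(t_1)\ge B^{-3}\|y\|/8$ in regression.

**Fitting the data.** Let $t_2=\infty$ in regression. In classification, let $t_2>t_1$ be the time at which $\mathcal L=e^{-2}$ on the escape orbit. In both cases $g(t_2)/g(t_1)\le(n\kappa L)^C$, so (11) gives
$$\int_{t_1}^{t_2}\frac{\|\dot\Theta\|}{\rho}\,dt\le C\sqrt L\,\varepsilon.$$
Let $w(t)$ be the normalized filter. All $m$ layers move together, so
$$\frac{\|\dot\Theta\|^2}{\rho^2}\ge L\Big(\frac{d\log\rho}{dt}\Big)^2+m\|\dot w\|^2.$$
Also $\|w(t_1)-w^*\|\le1/\sqrt m$ and $\rho(t_1)^L\le\|y\|^2/\sigma$. Therefore
$$\|w(t_2)-w^*\|\le C\varepsilon,\qquad \rho(t_2)^L\le e^{CL\varepsilon}\|y\|^2/\sigma. \tag{13}$$
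Since $\varepsilon_0\le C\varepsilon$, Theorem 3 gives $\operatorname{dist}(w(t_2),\mathcal R)\le C\varepsilon$. This is the first claim of Theorem 5.3.

### E.4 Characterizing the predictor

Let $q=1$ and $\varepsilon\le c$. Choose $j$ with $w^*$ within $C\varepsilon$ of $\pm w^{(j)}$. Then $\Lambda\ge\lambda_je^{-C\varepsilon}$. Also $\kappa\sqrt R\le e^{CL\varepsilon}$. By (12) and (13),
$$\Delta_j(\Theta(t_2))<c_0,\qquad A_+\rho(t_2)^L\lambda_j^{m/2}\le e^{CL\varepsilon}\|y\|. \tag{14}$$

In regression, $X\beta=y$ at the endpoint. So $E_j\ge e^{-CL\varepsilon}$ there, and Lemma 2 gives (5). This completes the proof of Theorem 5.

In classification, Theorem 1 and continuous dependence show that the trajectory from $\alpha\bar\Theta$ passes arbitrarily close to $\Theta(t_2)$ as $\alpha\to0$. For small $\alpha$, it therefore reaches a point where
$$\Delta_j<c_0,\qquad \log(1/\mathcal L)/\rho^L\ge\rho(t_2)^{-L}.$$
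For an $L$-homogeneous model with exponential loss, $\log(1/\mathcal L)/\|\Theta\|^L$ is nondecreasing along gradient flow once $\mathcal L<1$ (Lyu and Li, 2020, Theorem 4.1). So the second inequality holds at all later times.

Every margin $y_if(x_i;\Theta)$ is at least $\log(1/\mathcal L)$, which gives $\|X\beta\|\ge\|y\|\log(1/\mathcal L)$. With (14), we obtain $E_j\ge e^{-CL\varepsilon}$ at all later times. For small enough $c$ we have $C\varepsilon<c_0^2$, and Lemma 2 gives (5) along the rest of the trajectory. This completes the proof of Theorem 4. ∎
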